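# How Many Additions Does a Semantic Transformation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

GSmooth (Hao et al., 2022) replaces a semantic transformation by a surrogate that adds an encoding of its $m$ parameters to an encoding of the $n$-pixel image. We ask how many times the parameters must be added, and whether it matters that their encoding is linear. With one addition, we prove that the sum needs exactly $n+m$ dimensions in the worst case, however large the networks are. A few more additions remove all the extra dimensions. For transformations that are affine in the image, such as blur, pixelate and rotation, the worst-case number of additions in dimension $n\ge 3m$ is exactly **two** with nonlinear encodings and exactly **three** with linear ones. For nonlinear transformations that are monotone in the image, **twenty** linear additions suffice at every accuracy when $n\ge 6m+2$. In fact, each such transformation is a uniform limit of compositions of twenty additive transformations driven by the same parameter, although it may be far from resolvable itself.

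## 1 Introduction

Randomized smoothing certifies a transformation most easily when it is *additive*, meaning that $\tau(\theta,\tau(\xi,x))=\tau(\theta+\xi,x)$. Common corruptions such as pixelate and defocus blur are not even *resolvable*: two applications do not amount to one. Hao et al. (2022) treat them by fitting a surrogate

$$\tau(\theta,x)\approx H(F_1(\theta)+F_2(x)). \tag{1}$$

In their analysis the sum has the dimension of the image, and transferring a certificate to the real transformation requires a small approximation error throughout the attacked range. They motivate (1) by the approximation power of neural networks, and they report that a linear $F_1$ costs no precision in practice.

Universal approximation applies to each of the three networks, but it says nothing about the addition between them. All information on $n+m$ variables must pass through an $n$-dimensional sum. We show that this can leave an error that no amount of network capacity removes.

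One remedy is to widen the sum. Another is to add the parameter again at later layers, as diffusion networks do with their time variable (Ho et al., 2020). It is not clear that the second remedy helps, because the image already occupies every coordinate. Even if it does, one would expect the number of additions to grow with $m$ or with the accuracy.

In this paper, we show that an absolute constant suffices for two broad classes of transformations. For the affine class, which contains the transformations evaluated by Hao et al., we determine the constant exactly. Restricting to linear encodings costs precisely one more addition.

## 2 Related Work

### 2.1 Certification against Semantic Transformations

Fischer et al. (2020) and Li et al. (2021) carried the smoothing certificate of Cohen et al. (2019) over to transformation parameters. Hao et al. (2022) introduced the surrogate (1). Recent work also adapts the noise to the data manifold (Niazi et al., 2026). We know of no study of which transformations (1) can approximate.

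### 2.2 Expressive Power of Sums and Conditioning

For scalar variables and a scalar sum, functions of the form (1) are nowhere dense (Arnold, 1957; Buck, 1982). Wagstaff et al. (2022) and Syed et al. (2026) bound the dimension of the sum for functions on sets. Kolmogorov (1957) represents every continuous function of $N$ variables with $2N+1$ scalar sums, a number that cannot be lowered for $N\ge2$ (Sternfeld, 1985).

Coupling flows approximate diffeomorphisms (Teshima et al., 2020) and parametrized families of them (Lyu et al., 2022). These results give no absolute bound on depth, and the layers of the latter read the parameter directly. Koehler et al. (2021) obtain constant depth for a fixed linear map. Galanti and Wolf (2020) compare the sizes of hypernetworks and networks with concatenated conditioning. In our setting the layers never read the parameter directly, no coordinate is spare, and the number of additions is constant.

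We borrow several ideas:

- computing in occupied registers and then restoring them (Ben-Or and Cleve, 1992; Buhrman et al., 2014);
- Kolmogorov's shifted staircases, the rescaling of Alexander (1923), and the normal maps of Robinson (1992);
- holonomic approximation (Eliashberg and Mishachev, 2002), of which Theorem 2(a) is a direct application;
- for the lower bounds, the Thomsen condition of web geometry, the waist inequality of Gromov (2003), and the covering argument behind blenders (Bonatti and Díaz, 1996).

## 3 Proposed Method

### 3.1 Problem Formulation

Let $P=[-1,1]^m$ and $X=[0,1]^n$ with $m,n\ge1$, and let $\|\cdot\|$ be the maximum norm. A *transformation* is a continuous map $\tau:P\times X\to\mathbb R^n$ with $\tau(0,x)=x$. We write $\tau_\theta=\tau(\theta,\cdot)$.

A *surrogate of width $d$ with $k$ injections* computes

$$z_1=H_0(x)+v_1(\theta),\qquad z_{j+1}=H_j(z_j)+v_{j+1}(\theta),\qquad \hat\tau(\theta,x)=H_k(z_k), \tag{2}$$

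where all $z_j$ lie in $\mathbb R^d$ and all maps are continuous. Its injections are *linear* if $v_j(\theta)=A_j\theta$ for all $j$. Constant offsets can be absorbed into the $H_j$. Equation (1) is the case $k=1$.

The *error* of a surrogate is $\sup_{P\times X}\|\hat\tau-\tau\|$. A class of surrogates *approximates* $\tau$ if it achieves arbitrarily small error. Width refers only to the space in which the additions take place. Our lower bounds therefore hold for networks of any size, and our upper bounds can be realized by ReLU networks.

Width $n$ is the smallest possible for any $k$. Indeed, at error $\varepsilon$ every fiber of $H_0$ has diameter at most $2\varepsilon$. For $d<n$ and $\varepsilon<1/2$ this contradicts the Borsuk–Ulam theorem.

We consider two classes of transformations.

- $\tau$ is **affine** if $\tau(\theta,x)=T(\theta)x+b(\theta)$, where $T(\theta)$ may be singular. All nine transformation types in Table 1 of Hao et al. are affine when implemented continuously in $\theta$ and without clipping or rounding.
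- $\tau$ is **monotone** if $\langle\tau_\theta(x)-\tau_\theta(x'),x-x'\rangle\ge0$ for all $\theta,x,x'$. Examples are increasing tone curves, clipping, proximal denoisers, and residual maps whose branch is 1-Lipschitz in the Euclidean norm.

### 3.2 Surrogates with One Injection

**Theorem 1 (Width for One Injection,** proof in Appendix A.1**).** *Let $m<n$. Every transformation has an exact surrogate of width $n+m$ with one linear injection. There is an affine monotone transformation, polynomial in $\theta$, that surrogates of width less than $n+m$ with one injection do not approximate.*

**Remark.** In the worst case, a single addition saves nothing over concatenation. The proof shows that almost every small perturbation of a translation, within a certain polynomial family, is such a worst case.

### 3.3 Surrogates for Affine Transformations

We now fix the width at $n$ and increase the number of injections.

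**Theorem 2 (Injections for Affine Transformations,** proof in Appendix A.2**).** *Consider surrogates of width $n$.*

*(a) If $m<n$, two injections approximate every affine transformation.*

*(b) If $3m\le n$, three linear injections approximate every affine transformation.*

*(c) For all $m$ and $n$, there is an affine monotone transformation on which two linear injections always have error at least $1/200$.*

For $n\ge3m$, Theorems 1 and 2 decide in every case whether width $n$ approximates all affine transformations:

| Parameter encodings | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Arbitrary | no | yes | yes |
| Linear | no | no | yes |

In part (a) the surrogate is simply $H_1(x+v_1(\theta))+v_2(\theta)$. Thus a fixed network with an adjustable input bias and output bias can imitate an arbitrary parameter-dependent matrix.

### 3.4 Surrogates for Nonlinear Transformations

An *additive factor* is a family

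$$\phi_\theta(x)=K^{-1}(K(x)+A\theta),$$

where $K$ is a homeomorphism of $\mathbb R^n$ and $A\in\mathbb R^{n\times m}$. It satisfies $\phi_\theta\circ\phi_\xi=\phi_{\theta+\xi}$ exactly. A composition of $k$ additive factors is a surrogate of width $n$ with $k$ linear injections: take $H_0=K_1$, $H_j=K_{j+1}K_j^{-1}$ for $0<j<k$, and $H_k=K_k^{-1}$.

**Theorem 3 (Twenty Additive Factors,** proof in Appendix A.3**).** *Let $n\ge6m+2$ and let $\tau$ be monotone. For every $\varepsilon>0$ there are additive factors $\phi^1,\dots,\phi^{20}$ such that*

$$\|\phi^{20}_\theta\circ\cdots\circ\phi^1_\theta(x)-\tau(\theta,x)\|\le\varepsilon\qquad\text{for all }(\theta,x)\in P\times X.$$

*In particular, twenty linear injections at width $n$ approximate $\tau$.*

The theorem assumes neither smoothness nor invertibility. By Theorem 2(c), twenty cannot be replaced by two. Composing monotone transformations gives the following extension.

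**Corollary 1.** *Let $n\ge6m+2$ and let $\tau$ be the restriction of a smooth family of diffeomorphisms of $\mathbb R^n$. There is a number $k$, independent of the accuracy, such that compositions of $k$ additive factors approximate $\tau$.*

## 4 Proof Sketch and Theoretical Analysis

### 4.1 Proof Sketch of Theorem 3

Split the image into halves $(w,y)$. Monotonicity lets us update one half at a time, so consider an update $y\mapsto g_{\theta,w}(y)$.

Add a large multiple of $\theta$ to $w$ along an $m$-dimensional subspace. The next layer can then read $\theta$ and update $y$, and a second injection restores $w$. The difficulty is that this layer sees $w$ only modulo the subspace.

We therefore first apply a continuous staircase to each coordinate of $w$. If at least two thirds of the coordinates land on flat steps, the result lies in a set of low dimension, and a generic projection loses nothing there. Among three shifted staircases, at least one has this property at every $w$.

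The three readings must be combined continuously, although two may be wrong and the updates do not commute. We join the identity to $g$ by the path $g^s(y)=s\,g(y/s)$ and assign a segment of this path to each reading. Wrong readings receive segments of length zero. This takes five updates with two injections each, for each of the two halves.

### 4.2 Theoretical Insights

- **One addition forces a symmetry.** If $v_1(\theta)-H_0(x)=v_1(\theta')-H_0(x')$, the surrogate gives the same output at $(\theta,x')$ and $(\theta',x)$. Below width $n+m$, this difference is constant on a large set. A generic transformation has no large set with that symmetry.
- **Two additions give access to a derivative.** The first moves the image to a location determined by $\theta$, where $H_1$ acts through its Jacobian. The second removes the resulting offset. Prescribing the Jacobians requires the locations or the offsets to depend nonlinearly on $\theta$ in general.

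### 4.3 Error Analysis for Pixelate

The obstruction to one injection already appears for a standard corruption.

**Proposition 1 (Error for Pixelate,** proof in Appendix A.4**).** *Consider square images whose side is divisible by six. Let $\tau(\theta,x)=T(\theta)x$, where each $T(\theta)$ is nonnegative with row sums one. Suppose the family contains averaging over $2\times2$ blocks and averaging over $3\times3$ blocks. Then every surrogate of width $n$ with one injection has error at least $1/36$.*

This is seven gray levels out of 255, at every such resolution. By Theorem 2(a), a second injection makes the error arbitrarily small when $m<n$.

## 5 Conclusion

One addition requires width $n+m$ in the worst case. At width $n$, affine transformations require two additions, or three linear ones, and monotone transformations require at most twenty linear ones.

These results concern approximation. The constructions use large weights, and we claim no improvement in certified radii. The best constant in Theorem 3 lies between three and twenty. We do not know whether the number in Corollary 1 can be made independent of $\tau$.

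## References

Alexander, J. W. On the deformation of an n-cell. *PNAS* 9, 1923.

Arnold, V. I. On the representability of a function of two variables in the form χ[φ(x)+ψ(y)]. *Uspekhi Mat. Nauk* 12, 1957.

Ben-Or, M. and Cleve, R. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.

Bonatti, C. and Díaz, L. J. Persistent nonhyperbolic transitive diffeomorphisms. *Ann. of Math.* 143, 1996.

Buck, R. C. Nomographic functions are nowhere dense. *Proc. AMS* 85, 1982.

Buhrman, H., Cleve, R., Koucký, M., Loff, B., and Speelman, F. Computing with a full memory: catalytic space. *STOC*, 2014.

Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

Eliashberg, Y. and Mishachev, N. *Introduction to the h-Principle*. AMS, 2002.

Fischer, M., Baader, M., and Vechev, M. Certified defense to image transformations via randomized smoothing. *NeurIPS*, 2020.

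Galanti, T. and Wolf, L. On the modularity of hypernetworks. *NeurIPS*, 2020.

Gromov, M. Isoperimetry of waists and concentration of maps. *GAFA* 13, 2003.

Hao, Z., Ying, C., Dong, Y., Su, H., Song, J., and Zhu, J. GSmooth: Certified robustness against semantic transformations via generalized randomized smoothing. *ICML*, 2022.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Klartag, B. Convex geometry and waist inequalities. *GAFA* 27, 2017.

Koehler, F., Mehta, V., and Risteski, A. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

Kolmogorov, A. N. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

Li, L., et al. TSS: Transformation-specific smoothing for robustness certification. *CCS*, 2021.

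Lyu, J., et al. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv preprint, 2022.

Niazi, D., Anani, A., Schiele, B., and Fischer, J. Randomized manifold smoothing for formal robustness to semantic perturbations. arXiv:2611.36126, 2026.

Robinson, S. M. Normal maps induced by linear transformations. *Math. Oper. Res.* 17, 1992.

Sternfeld, Y. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50, 1985.

Syed, A., Nambiar, A., and Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

Teshima, T., et al. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A., and Posner, I. Universal approximation of functions on sets. *JMLR* 23, 2022.

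## A Proofs of Theorems

Throughout, $\pi:\mathbb R^m\to P$ is coordinatewise clipping. We begin with a standard quantitative form of invariance of domain.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be a cube, $Y_t:X\to\mathbb R^n$ a homotopy and $z_t$ a path in $\mathbb R^n$, for $t\in[0,1]$. Suppose that $z_0=Y_0(x)$, that all fibers of $Y_0$ have diameter at most $\rho<\operatorname{dist}(x,\partial X)$, and that $z_t\notin Y_t(\partial X)$ for all $t$. Then $z_1\in Y_1(X)$.*

*Proof.* Let $B$ be a ball about $0$ with radius strictly between $\rho$ and $\operatorname{dist}(x,\partial X)$. For $s\in[0,1]$, the map $u\mapsto Y_0(x+u)-Y_0(x-su)$ has no zero on $\partial B$. At $s=1$ it is odd, so its Brouwer degree is odd by Borsuk's theorem. The same then holds at $s=0$. All preimages of $z_0$ lie in the interior of $x+B$, so $\deg(Y_0,X,z_0)$ is odd. Homotopy invariance gives $\deg(Y_1,X,z_1)\neq0$. ∎

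### A.1 The Proof of Theorem 1

For the upper bound, take $H_0(x)=(0,x)$ and $v_1(\theta)=(\theta,0)$, and let $H_1$ be a continuous extension of $\tau$.

For the lower bound, put $N=n+m$ and $t=4n+1$. Call $S\subset P\times X$ *symmetric* if $\tau(\theta,x')=\tau(\theta',x)$ for all $(\theta,x),(\theta',x')\in S$.

**Step 1: a transformation with no symmetric set of $t$ points.** Let $\mathcal Q$ be the space of polynomial maps $q:\mathbb R^m\to\mathbb R^{n\times(n+1)}$ of degree at most $t$ with $q(0)=0$. Set

$$\tau(\theta,x)=x+(\theta,0)+q(\theta)\binom{x}{1}.$$

For all small $q$, the last term is $\frac12$-Lipschitz in each variable on $P\times X$, in the Euclidean norm. Then $\tau$ is monotone and is injective in each variable separately. Hence distinct points of a symmetric set differ in both $\theta$ and $x$.

A symmetric set of $t$ points can thus be numbered so that the $\theta_i$ are distinct, $x_1\ne x_2$, and $\theta_i\neq0$ for $i\ge3$. These conditions define an open set $\Omega\subset(\mathbb R^N)^t$. The points also satisfy

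$$\tau(\theta_i,x_j)=\tau(\theta_j,x_i),\qquad 3\le i\le t,\quad j=1,2. \tag{3}$$

At each point of $\Omega$, these are $2n(t-2)$ independent affine equations in $q$. Indeed, interpolation lets us prescribe $q(\theta_3),\dots,q(\theta_t)$ freely while $q$ vanishes at $0,\theta_1,\theta_2$, and the vectors $(x_1,1)$ and $(x_2,1)$ are linearly independent.

The solutions of (3) therefore form a submanifold of $\Omega\times\mathcal Q$ of dimension

$$\dim\mathcal Q+tN-2n(t-2)=\dim\mathcal Q+4n-t(n-m)<\dim\mathcal Q.$$

Its projection to $\mathcal Q$ has measure zero. Fix a small $q$ outside this projection.

**Step 2: narrow surrogates produce a symmetric set.** Suppose a surrogate of width $d<N$ has error at most $\varepsilon$. Padding with zeros, we may take $d=N-1$. Let $D(\theta,x)=v_1(\theta)-H_0(x)$. Two points in one fiber of $D$ satisfy $v_1(\theta)+H_0(x')=v_1(\theta')+H_0(x)$, and so

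$$\|\tau(\theta,x')-\tau(\theta',x)\|\le2\varepsilon. \tag{4}$$

We use the Gaussian waist inequality (Gromov, 2003; Klartag, 2017, Theorem 1.1). For $1\le d\le N$, every continuous map $\mathbb R^N\to\mathbb R^d$ has a fiber $L$ with $\gamma_N(L+rB^N)\ge\gamma_d(rB^d)$ for all $r>0$. Here $\gamma_j$ is the standard Gaussian measure and $B^j$ the Euclidean unit ball.

Compose $D$ with the coordinatewise, suitably rescaled Gaussian distribution function. This function is Lipschitz and sends $\gamma_N$ to the uniform measure on $P\times X$. We obtain a fiber $S$ of $D$ with

$$\operatorname{vol}(S+\delta B^N)\ge c_N\delta^{N-1}\qquad(0<\delta\le1).$$

If $S$ has no $t$ points at mutual Euclidean distance at least $\delta$, then $t$ balls of radius $2\delta$ cover $S+\delta B^N$. This is impossible for a small enough $\delta$ depending only on $N$ and $t$.

So for every $\varepsilon$ that can be achieved, there are $t$ points, $\delta$-separated, that satisfy (4). If $\varepsilon$ could tend to zero, a convergent subsequence would give a symmetric set of $t$ points. This contradicts Step 1. ∎

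### A.2 The Proof of Theorem 2

**Part (a).** We use the following case of holonomic approximation (Eliashberg and Mishachev, 2002, Theorem 3.1.1). Let $\Sigma\subset\mathbb R^n$ be a compact polyhedron of positive codimension, let $L:\mathbb R^n\to\mathbb R^{n\times n}$ be smooth, and let $\delta>0$. Then there are a diffeomorphism $h$ of $\mathbb R^n$ within $\delta$ of the identity, and a smooth $\mathbb R^n$-valued map $f$ on a neighborhood of $h(\Sigma)$, with $\|Df-L\|\le\delta$ there.

Take $\Sigma=P\times\{0\}$, and choose $L$ with $L(\theta,0)$ uniformly close to $T(\theta)$. Put $u(\theta)=h(\theta,0)$. For small $\delta$, the matrix $Df(u(\theta))$ is uniformly as close to $T(\theta)$ as we wish. Extend $f$ to $\mathbb R^n$ without changing it near $u(P)$, and set

$$H_0=H_2=\mathrm{id},\quad v_1(\theta)=Ru(\theta),\quad H_1(z)=Rf(z/R),\quad v_2(\theta)=b(\theta)-Rf(u(\theta)).$$

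The output is $R[f(u(\theta)+x/R)-f(u(\theta))]+b(\theta)$. As $R\to\infty$, it converges uniformly to $Df(u(\theta))x+b(\theta)$.

**Part (b).** Let $E_1,E_2\in\mathbb R^{n\times m}$ be the first and second blocks of $m$ columns of the identity matrix. We may assume that $T$ is smooth and that $[\,T(\theta)E_1\mid E_2\,]$ has rank $2m$ for every $\theta$. To see this, note that the condition asks a certain $(n-m)\times m$ submatrix of $T(\theta)$ to have full rank. Deficient matrices form finitely many manifolds of codimension at least $n-2m+1>m$. After smoothing $T$, adding almost any small constant matrix avoids them.

Vector bundles over $P$ are trivial, so these columns extend to a continuous invertible matrix $G(\theta)=[\,T(\theta)E_1\mid E_2\mid *\,]$. Define

$$g^1_\theta(x)=G(\theta)^{-1}T(\theta)x,\qquad g^2_\theta(x)=G(\theta)x+b(\theta).$$

Then $\tau_\theta=g^2_\theta\circ g^1_\theta$, and $g^j_\theta(z+E_jc)=g^j_\theta(z)+E_jc$ for all $c\in\mathbb R^m$. For $j=1,2$, put $H_j(z)=g^j_{\pi(E_j^\top z/R)}(z)$. As $R\to\infty$,

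$$H_j(z+RE_j\theta)-RE_j\theta=g^j_{\pi(\theta+E_j^\top z/R)}(z)\longrightarrow g^j_\theta(z)$$

uniformly on compact sets. It remains to take $H_0=H_3=\mathrm{id}$ and

$$v_1=RE_1\theta,\qquad v_2=R(E_2-E_1)\theta,\qquad v_3=-RE_2\theta.$$

**Part (c).** The example depends only on the first parameter, so we may assume $m=1$. Rescale $X$ to $[-5,5]^n$. We must show that the error is at least $1/20$.

Let $t_0=3^{-n}/2$. Choose disjoint intervals $[\theta_\omega-t_0,\theta_\omega]\subset(0,1]$, indexed by $\omega\in\{-\frac23,0,\frac23\}^n$. Define

$$\tau_\theta(x)=\begin{cases}x+\mathbf 1,&\theta\le-2t_0,\\ x,&-t_0\le\theta\le0,\\ x/2+\omega,&\theta_\omega-t_0\le\theta\le\theta_\omega,\end{cases}$$

with linear interpolation in between, and constant after the last interval. Then $\tau_\theta(x)=\lambda(\theta)x+b(\theta)$ with $\frac12\le\lambda\le1$ and $\|b\|\le1$. This is affine and monotone.

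Suppose a surrogate with $v_j(\theta)=\theta a_j$ has error $\varepsilon<1/20$. Its second sum is $Y(\theta,x)=\theta a_2+H_1(\theta a_1+H_0(x))$, and

$$Y(\theta,x)=Y(\vartheta,y)\ \Longrightarrow\ \|\tau_\theta(x)-\tau_\vartheta(y)\|\le2\varepsilon. \tag{5}$$

In particular, the fibers of $Y(0,\cdot)$ and of $H_0$ have diameter at most $2\varepsilon$. Let $B=[-1,1]^n$.

*Partners.* For $x\in B$ and $\vartheta\in P$, call $y\in X$ a $\vartheta$-partner of $x$ if $Y(\vartheta,y)=Y(0,x)$. By (5), any partner satisfies $\|y\|\le2(2+2\varepsilon)<5$. Lemma 1, applied to $Y_t=Y(t\vartheta,\cdot)$ and a constant path, shows that partners always exist.

*Successors.* For $s\in[0,t_0]$, call $x'\in X$ an $s$-successor of $x$ if $H_0(x')=H_0(x)+sa_1$. In that case $Y(\theta-s,x')=Y(\theta,x)-sa_2$. Suppose $y$ is a $\vartheta$-partner of $x$, that $x',y'$ are $s$-successors of $x,y$, and that $\vartheta-s\in P$. Then $Y(-s,x')=Y(\vartheta-s,y')$, so (5) gives

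$$\|x'-\tau_{\vartheta-s}(y')\|\le2\varepsilon. \tag{6}$$

Call $s$ *total* if every point of $B$ has an $s$-successor.

*At a total $s$, all successors of points of $B$ lie within $8\varepsilon$ of them.* Let $\Delta$ be the supremum of $\|x'-x\|$ over all $x\in B$ and their $s$-successors $x'$. It is finite because $X$ is bounded. Given such a pair, choose $\omega$ with $\|x-\omega\|\le\frac13$ and a $\theta_\omega$-partner $y$ of $x$. Since $\|x-y/2-\omega\|\le2\varepsilon$, we have $\|y\|\le\frac23+4\varepsilon<1$. Hence $y$ has an $s$-successor $y'$, and (6) gives $\|x'-y'/2-\omega\|\le2\varepsilon$. Subtracting, $\|x'-x\|\le\Delta/2+4\varepsilon$. Thus $\Delta\le8\varepsilon$.

*The value $t_0$ is total.* Suppose that for some $s\le t_0$ a point of $B$ has an $s$-successor on $\partial X$. By compactness there is a least such value $s^*$, and $s^*>0$ because the fibers of $H_0$ are small. Every $s<s^*$ is total, by Lemma 1 with $Y_t=H_0$ and $z_t=H_0(x)+tsa_1$. By compactness, $s^*$ is total too. Its successors then lie within $8\varepsilon$ of $B$, a contradiction. So no such $s$ exists, and Lemma 1 shows that $t_0$ is total.

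Finally, take $x=0$ and a $(-t_0)$-partner $y$, so that $\|y\|\le2\varepsilon$. Their $t_0$-successors satisfy $\|x'\|\le8\varepsilon$ and $\|y'\|\le10\varepsilon$. Now (6) reads $\|x'-y'-\mathbf 1\|\le2\varepsilon$. Hence $1\le20\varepsilon$, a contradiction. ∎

### A.3 The Proof of Theorem 3

A *family* is a continuous map $P\times\mathbb R^n\to\mathbb R^n$. We compose families at equal $\theta$ and use the topology of uniform convergence on compact sets, in which composition is continuous. Let $\mathcal A_k$ be the closure of the set of compositions of $k$ additive factors. Then $\mathcal A_k\circ\mathcal A_l\subset\mathcal A_{k+l}$. Also, $\mathcal A_k$ is invariant under conjugation by any homeomorphism independent of $\theta$.

By invariance of domain, a continuous bijection of a Euclidean space is a homeomorphism. Applying this with the parameters as extra coordinates, and extending in $\theta$ through $\pi$, shows that jointly continuous families of homeomorphisms have jointly continuous inverses.

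Write points as $(w,y)\in\mathbb R^p\times\mathbb R^{n-p}$.

**Lemma 2.** *Let $C\subset\mathbb R^p$ be an $m$-dimensional subspace and $\Pi$ the orthogonal projection onto $C^\perp$. Let $h_{\theta,z}$, for $(\theta,z)\in P\times C^\perp$, be jointly continuous homeomorphisms of $\mathbb R^{n-p}$ with $h_{0,z}=\mathrm{id}$. Then the family $(w,y)\mapsto(w,h_{\theta,\Pi w}(y))$ lies in $\mathcal A_2$.*

*Proof.* Let $E:\mathbb R^m\to C$ be a linear isometry. Put

$$\sigma_\theta(w,y)=(w+RE\theta,y),\qquad G(w,y)=\big(w,h_{\pi(E^\top w/R),\Pi w}(y)\big).$$

The map $G$ is a homeomorphism, so $\sigma_{-\theta}\circ(G\sigma_\theta G^{-1})$ is a composition of two additive factors. It fixes $w$ and acts on $y$ by

$$h_{\pi(\theta+E^\top w/R),\Pi w}\circ h^{-1}_{\pi(E^\top w/R),\Pi w}.$$

This converges to $h_{\theta,\Pi w}$ as $R\to\infty$. ∎

**Lemma 3.** *Let $p>3m$. Let $g_{\theta,w}$, for $(\theta,w)\in P\times\mathbb R^p$, be jointly continuous homeomorphisms of $\mathbb R^{n-p}$ with $g_{0,w}=\mathrm{id}$ and $\|g_{\theta,w}(y)-y\|\le M$ everywhere. Then the family $(w,y)\mapsto(w,g_{\theta,w}(y))$ lies in $\mathcal A_{10}$.*

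*Proof.* For $s>0$ put $g^s_{\theta,w}(y)=s\,g_{\theta,w}(y/s)$, and put $g^0_{\theta,w}=\mathrm{id}$. These maps and their inverses move points by at most $sM$. They are therefore jointly continuous in $(s,\theta,w,y)$, including at $s=0$. Fix a compact set $W\subset\mathbb R^p$ and $\eta>0$.

**Step 1: three readings of $w$.** For $i=1,2,3$, define

$$\Gamma_i=\bigcup_{l\in\mathbb Z}\big[(6l+2i)\eta,(6l+2i+1)\eta\big],\qquad \rho_i(t)=6\int_0^t\mathbf 1_{\Gamma_i}.$$

The sets $\Gamma_i$ are closed and disjoint. Each $\rho_i$ is continuous and nondecreasing, satisfies $|\rho_i(t)-t|\le5\eta$, and takes values in $6\eta\mathbb Z$ off $\Gamma_i$. Let $r_i:\mathbb R^p\to\mathbb R^p$ apply $\rho_i$ to every coordinate.

Let $U_i$ be the set of $w$ with at most $p/3$ coordinates in $\Gamma_i$. These three sets are open and cover $\mathbb R^p$. Moreover $r_i(U_i)\subset\Lambda$, where $\Lambda$ is the closed set of points with at most $p/3$ coordinates outside $6\eta\mathbb Z$.

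The difference set $\Lambda-\Lambda$ is a countable union of affine subspaces of dimension at most $2\lfloor p/3\rfloor$. Their linear spans have dimension at most $2\lfloor p/3\rfloor+1\le p-m$. Almost every $m$-dimensional subspace $C$ meets all these spans only at $0$. Fix such a $C$. The projection $\Pi$ onto $C^\perp$ is then injective on $\Lambda$.

Choose a compact $\Lambda_0\subset\Lambda$ containing each $r_i(U_i\cap W)$. The inverse of $\Pi|_{\Lambda_0}$ is continuous, and by Tietze's theorem it extends to a continuous map $\Psi:C^\perp\to\mathbb R^p$. The readings $\hat w_i(w)=\Psi(\Pi r_i(w))$ satisfy

$$\|\hat w_i(w)-w\|\le5\eta\qquad\text{for }w\in U_i\cap W. \tag{7}$$

**Step 2: an update based on one reading costs two factors.** We claim that for every continuous $S:\mathbb R^p\to[0,1]$, every $i$ and either sign, the family

$$(w,y)\mapsto\Big(w,\big(g^{S(w)}_{\theta,\hat w_i(w)}\big)^{\pm1}(y)\Big) \tag{8}$$

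lies in $\mathcal A_2$. Let $\Phi_\theta$ be the family of Lemma 2 for $h_{\theta,z}=g^{\pm1}_{\theta,\Psi(z)}$. For $\nu>0$, the map

$$K_\nu(w,y)=\Big(r_i(w)+\nu w,\ \frac{y}{S(w)+\nu}\Big)$$

is a homeomorphism, so $K_\nu^{-1}\Phi_\theta K_\nu\in\mathcal A_2$. This conjugate has the form (8), with $S+\nu$ in place of $S$ and $\Psi(\Pi(r_i(w)+\nu w))$ in place of $\hat w_i(w)$. Letting $\nu\to0$ proves the claim.

**Step 3: combining the readings.** Take a continuous partition of unity $s_1,s_2,s_3$ with $s_i=0$ off $U_i$. Put $S_0=0$ and $S_i=s_1+\dots+s_i$, and define

$$Q_i=g^{S_i(w)}_{\theta,\hat w_i(w)}\circ\Big(g^{S_{i-1}(w)}_{\theta,\hat w_i(w)}\Big)^{-1}.$$

Since $g^0=\mathrm{id}$, the family $(w,y)\mapsto(w,Q_3Q_2Q_1y)$ is a composition of five families of type (8). It lies in $\mathcal A_{10}$.

Let $Q_i^*$ be $Q_i$ with $w$ in place of $\hat w_i(w)$. The product telescopes: $Q_3^*Q_2^*Q_1^*=g_{\theta,w}$. For $w\in W$, either $s_i(w)=0$, in which case $Q_i=Q_i^*=\mathrm{id}$, or (7) applies. The map

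$$(s,s',\theta,w,y)\mapsto g^s_{\theta,w}\circ(g^{s'}_{\theta,w})^{-1}(y)$$

does not depend on $\eta$ and is uniformly continuous on compact sets. Hence $Q_i-Q_i^*\to0$ as $\eta\to0$, uniformly for $\theta\in P$, $w\in W$ and bounded $y$, and the $Q_i^*$ are equicontinuous in $y$ on bounded sets. Each factor moves $y$ by at most $2M$. It follows that $Q_3Q_2Q_1\to g_{\theta,w}$ with the same uniformity. Since $W$ was arbitrary and $\mathcal A_{10}$ is closed, the lemma follows. ∎

*Proof of Theorem 3.* For $x\in\mathbb R^n$, let $\bar x$ be its coordinatewise clipping to $X$. For $0<\lambda<1$, define

$$\tilde\tau_\theta(x)=(x-\bar x)+\mu_\theta(\bar x),\qquad \mu_\theta=(1-\lambda)\,\mathrm{id}+\lambda\tau_\theta.$$

Then $\tilde\tau_0=\mathrm{id}$, the displacement $\tilde\tau_\theta(x)-x$ is uniformly bounded, and $\tilde\tau\to\tau$ uniformly on $P\times X$ as $\lambda\to1$. It suffices to prove $\tilde\tau\in\mathcal A_{20}$.

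We claim that

$$x\ne x'\ \Longrightarrow\ \text{for some } i,\quad x_i\ne x_i'\ \text{ and }\ \tilde\tau_\theta(x)_i\ne\tilde\tau_\theta(x')_i. \tag{9}$$

If $\bar x=\bar x'$, the outputs differ by $x-x'$, and (9) is clear. Otherwise monotonicity gives $\langle\mu_\theta(\bar x)-\mu_\theta(\bar x'),\bar x-\bar x'\rangle>0$. After exchanging $x$ and $x'$ if necessary, some $i$ has $\bar x_i>\bar x_i'$ and $\mu_\theta(\bar x)_i>\mu_\theta(\bar x')_i$. Then $x_i>x_i'$ and $x_i-\bar x_i\ge x_i'-\bar x_i'$, which proves (9).

Split $x=(w,y)$ into two blocks of at least $3m+1$ coordinates each. Let $g_{\theta,w}(y)$ be the second block of $\tilde\tau_\theta(w,y)$. By (9), both $\tilde\tau_\theta$ and $g_{\theta,w}$ are injective. They have bounded displacement, so Brouwer's fixed point theorem makes them surjective. They are therefore homeomorphisms.

By Lemma 3, the family $\alpha_\theta(w,y)=(w,g_{\theta,w}(y))$ lies in $\mathcal A_{10}$. The family $\beta_\theta=\tilde\tau_\theta\circ\alpha_\theta^{-1}$ consists of homeomorphisms that fix the second block. It has bounded displacement, and $\beta_0=\mathrm{id}$. Lemma 3 with the blocks exchanged gives $\beta\in\mathcal A_{10}$. Thus $\tilde\tau=\beta\circ\alpha\in\mathcal A_{20}$. ∎

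*Proof of Corollary 1.* Take a cube containing all $\tau_\theta(X)$ in its interior, and put $\sigma^j_\theta=\tau_{j\theta/L}\circ\tau_{(j-1)\theta/L}^{-1}$ for $1\le j\le L$. For large $L$, uniform continuity of the Jacobians gives $\|D_x\sigma^j_\theta-I\|_2\le1$ on this cube. Each $\sigma^j$ is then a monotone transformation of the cube, and their composition equals $\tau$ on $X$. Theorem 3 holds for any cube by rescaling, so $k=20L$ suffices. ∎

### A.4 The Proof of Proposition 1

Suppose the error is $\varepsilon<1/8$, and absorb a constant so that $v_1(0)=0$. Let $a$ and $b$ be the parameters of the $2\times2$ and $3\times3$ averages. Let every row of $x$ repeat the pattern $\frac14+\frac12(1,1,1,0,0,0)$.

If $H_0(y)=H_0(x)+v_1(\theta)$, then $\|y-T(\theta)x\|\le2\varepsilon$. Since $T(\theta)x\in[\frac14,\frac34]^n$, such a $y$ cannot lie on $\partial X$. Applying Lemma 1 along the segments from $0$ to $a$ and to $b$ gives $x_a,x_b\in X$ with

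$$H_0(x_a)=H_0(x)+v_1(a),\qquad H_0(x_b)=H_0(x)+v_1(b).$$

Then $H_0(x_a)+v_1(b)=H_0(x_b)+v_1(a)$, so $\|T(b)x_a-T(a)x_b\|\le2\varepsilon$. The points $x_a$ and $x_b$ lie within $2\varepsilon$ of $T(a)x$ and $T(b)x$. Both matrices have operator norm one, and hence

$$\|T(b)T(a)x-T(a)T(b)x\|\le6\varepsilon.$$

The two images on the left have row patterns

$$\tfrac14+\tfrac12\big(\tfrac56,\tfrac56,\tfrac56,\tfrac16,\tfrac16,\tfrac16\big)\qquad\text{and}\qquad\tfrac14+\tfrac12\big(1,1,\tfrac12,\tfrac12,0,0\big).$$

Their distance is $1/6$, so $\varepsilon\ge1/36$. ∎
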